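# On the Optimality of Affine Decision Rules: A Proof in Slack Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Georghiou, Tsoukalas and Wiesemann showed that affine decision rules are optimal in two-stage distributionally robust problems with monotonic risk measures if four conditions hold at an optimal first-stage decision. The conditions require monotone costs, a block of upper bounds with non-negative coefficients, a remaining block with affine data, and a square subsystem with a non-negative inverse that implies this remaining block. We give a shorter proof under the same hypotheses. When the slacks of the square subsystem are used as variables, the second-stage cost becomes a non-decreasing function on an orthant, and it is therefore minimized at the origin. The argument needs no relaxed constraint system, no separate feasibility checks and no case distinction for infeasible scenarios. It also proves the $K$-adaptable version of the theorem under the corresponding piecewise conditions.

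**Keywords:** Affine Decision Rules; $K$-Adaptability; Slack Variables.

## 1 Introduction

The recourse decision of a two-stage problem is a function of the uncertain parameters. Requiring this function to be affine leaves finitely many coefficients to optimize (Ben-Tal et al., 2004), but it usually increases the optimal value. The main theorem of Georghiou et al. (2025, Theorem 1) gives four conditions under which no increase occurs. The theorem allows for arbitrary supports and ambiguity sets, non-convex costs, and scenarios without feasible recourse.

The original proof multiplies a square subsystem of the constraints by the non-negative inverse of its matrix. This produces a relaxation, whose least point must then be checked against both original blocks of constraints and compared in cost with the other feasible points. Scenarios without feasible recourse are handled separately. We apply the inverse to the *variables* instead. This step is reversible, so there is nothing to check afterwards, and the solution of the transformed problem can be read off.

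The contributions of this note are the following.

(i) We prove the main theorem of Georghiou et al. (2025), under its original hypotheses, by one change of variables. The proof invokes no auxiliary result.

(ii) We obtain their two $K$-adaptability results for piecewise data (their Theorem 2 and Proposition 4) from the same argument. The second result concerns block diagonal recourse matrices, and we show that its assumption of a separable objective can be dropped.

The original proof is already elementary, so the saving is modest in absolute terms. The optimal rule is the one found by Georghiou et al., and both proofs rest on the fact that non-negative matrices preserve the component-wise order. Section 2 identifies the steps that disappear.

Our tools are classical. Expressing a problem in the slacks of a basis underlies the optimality test of the simplex method (Dantzig, 1963), and it is close to the explicit solution of full row rank linear programs by Ben-Israel and Charnes (1968). Encoding constraints by infinite costs is standard (Rockafellar, 1970), and Georghiou et al. use it to state their affine problem. Our proof combines the two devices: it is the simplex test, with monotonicity of an extended real-valued function in the role of non-negative reduced costs. The original proof is closer to the theory of polyhedra with a least element (Cottle and Veinott, 1972). The link between bases and piecewise affine recourse goes back to Walkup and Wets (1969) and Garstka and Wets (1974).

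Other exactness results address different settings. Bertsimas and Goyal (2012) prove worst-case optimality of affine rules in linear problems whose uncertainty set is a simplex. Leclère (2026) characterizes when affine rules are exact for all affine right-hand sides, and Qi and Yang (2026) derive an a posteriori exactness test from dual extreme points. These works assume linear second-stage costs and compact supports, so they do not contain the theorem studied here. The only earlier proof of that theorem known to us is the original one.

Section 2 states the theorem and compares the two arguments, Section 3 treats $K$-adaptability, and Section 4 concludes. All proofs are in the appendix.

## 2 Optimality of Affine Decision Rules

We work in the setting of Georghiou et al. (2025). Let $\mathcal P$ be a set of probability measures on a measurable space. For each $\mathbb P\in\mathcal P$, let $\rho_{\mathbb P}$ be a law invariant and monotonic risk measure on the extended real-valued random variables. The worst-case risk $\mathcal R=\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}$ is then monotonic as well: $X\le Y$ implies $\mathcal R[X]\le\mathcal R[Y]$. The random vector $\tilde\xi$ has support $\Xi\subseteq\mathbb R^d$, and by law invariance we may assume that it takes all of its values in $\Xi$. Inequalities between vectors or matrices are understood entry-wise.

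The first-stage decision $x\in\mathcal X\subseteq\mathbb R^{n_1}$ and the second-stage decision $y\in\mathbb R^{n_2}$ are linked by two finite blocks of constraints,

$$A(\xi)x+By\ \ge\ g(\xi), \tag{1a}$$

$$C(\xi)x+Dy\ \le\ h(\xi), \tag{1b}$$

where $B$ and $D$ do not depend on $\xi$. For a real-valued cost function $f$, set

$$q(x,y;\xi)=\begin{cases}f(x,y;\xi)&\text{if (1a) and (1b) hold,}\\+\infty&\text{otherwise,}\end{cases}\qquad\quad \mathcal Q(x;\xi)=\inf_{y\in\mathbb R^{n_2}}q(x,y;\xi).$$

The two-stage problem and its affine restriction are

$$\text{minimize}\quad\mathcal R\big[\mathcal Q(x;\tilde\xi)\big]\quad\text{subject to}\quad x\in\mathcal X, \tag{2}$$

$$\text{minimize}\quad\mathcal R\big[q(x,y(\tilde\xi);\tilde\xi)\big]\quad\text{subject to}\quad x\in\mathcal X,\ \ y:\Xi\to\mathbb R^{n_2}\text{ affine}. \tag{3}$$

As in the original paper, the risks in these problems are taken to be well-defined. The rules constructed below have cost exactly $\mathcal Q(x;\cdot)$, so they raise no further question of measurability.

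A subscript $\mathcal I$ selects the rows indexed by $\mathcal I$. We call a set $\mathcal I$ of $n_2$ rows of (1a) a *positive basis* if $B_{\mathcal I}$ is invertible and $B_{\mathcal I}^{-1}\ge0$. For a given $x$, we call it *decisive at* $\xi$ if every $y$ that satisfies the rows $\mathcal I$ of (1a) satisfies all of (1a). The conditions of Georghiou et al. at a decision $x$ then read as follows.

(**F**) The map $y\mapsto f(x,y;\xi)$ is non-decreasing for each $\xi\in\Xi$.

(**A**) The maps $A$ and $g$ are affine.

(**D**) $D\ge0$.

(**B**) Some positive basis $\mathcal I$ is decisive at every $\xi\in\Xi$.

Each positive basis $\mathcal I$ determines a *zero-slack rule*

$$y^\star(\xi)=B_{\mathcal I}^{-1}\big[g_{\mathcal I}(\xi)-A_{\mathcal I}(\xi)x\big]. \tag{4}$$

**Theorem 1** (Georghiou et al., 2025, Theorem 1). *Suppose that problem (2) has an optimal solution $x$ at which (**F**), (**A**), (**D**) and (**B**) hold. Then problems (2) and (3) have the same optimal value. Moreover, the zero-slack rule of the basis in (**B**) satisfies*

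$$q(x,y^\star(\xi);\xi)=\mathcal Q(x;\xi) \tag{5}$$

*for every $\xi\in\Xi$.*

The proof substitutes $y=y^\star(\xi)+B_{\mathcal I}^{-1}s$. The instance that Georghiou et al. use to illustrate their relaxation shows how the two approaches differ.

**Example 1.** *Let (1a) consist of $y_1\ge1$ and $y_2-y_1\ge2$. Multiplying the rows by the inverse matrix gives $y_1\ge1$ and $y_2\ge3$, a system that admits the infeasible point $(3,3)$. Substituting $y=(1+s_1,\,3+s_1+s_2)$ gives $s\ge0$, which is equivalent to (1a).*

The following table compares the two proofs of (5). The passage from (5) to the equality of the optimal values is immediate in both.

| Original proof | Proof in slack coordinates |
|---|---|
| Restrict to the scenarios with feasible recourse, and treat the others afterwards | Not needed |
| Derive a relaxation of (1a) and take its least point | Replaced by the substitution |
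| Check this point against (1a) | Not needed, as (1a) reads $s\ge0$ |
| Compare it with an arbitrary feasible point, once for (1b) and once for the cost | One observation: $q$ is non-decreasing in $s\ge0$ |

**Remark 1** (Signs of the Inverse). *The proof uses (**F**), (**D**) and $B_{\mathcal I}^{-1}\ge0$ only through two consequences: $DB_{\mathcal I}^{-1}\ge0$, and $s\mapsto f(x,B_{\mathcal I}^{-1}s;\xi)$ is non-decreasing. These two properties can therefore replace the three requirements, and the feasible decisions $y$ then need not have a least element. For instance, consider minimizing $y_1$ subject to $y_1+y_2\ge\xi_1$ and $y_1-y_2\ge\xi_2$. Here $y_2$ is unbounded below on the feasible region. In slack coordinates the cost is $(\xi_1+\xi_2+s_1+s_2)/2$, and the argument applies unchanged.*

## 3 Optimality of $K$-Adaptable Affine Decision Rules

The $K$-adaptable problem prepares $K$ affine rules and uses the cheapest one in each scenario:

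$$\text{minimize}\quad\mathcal R\Big[\min_{k\le K}q(x,y^k(\tilde\xi);\tilde\xi)\Big]\quad\text{subject to}\quad x\in\mathcal X,\ \ y^1,\dots,y^K\text{ affine}. \tag{6}$$

For this problem, Georghiou et al. impose (**A**) and (**B**) only on the members of two finite coverings of $\Xi$. Their conditions can be stated equivalently as follows.

(**A′**) There are affine maps $(A^i,g^i)$, $i=1,\dots,K_{\rm A}$, at least one of which agrees with $(A,g)$ at each $\xi\in\Xi$.

(**B′**) There are positive bases $\mathcal I_j$, $j=1,\dots,K_{\rm B}$, at least one of which is decisive at each $\xi\in\Xi$.

**Theorem 2** (Georghiou et al., 2025, Theorem 2). *Suppose that problem (2) has an optimal solution $x$ at which (**F**), (**A′**), (**D**) and (**B′**) hold. Then problems (2) and (6) have the same optimal value for every $K\ge K_{\rm A}K_{\rm B}$.*

Now let $B$ be block diagonal. Thus $y=(y_1,\dots,y_P)$, and the rows of (1a) fall into $P$ groups such that group $p$ involves only the subvector $y_p$. Positive and decisive bases of a group are defined as before, with that group in place of (1a) and $y_p$ in place of $y$. The *decomposed problem* is the variant of (6) that prepares $K_p$ affine rules for each $y_p$ and takes the inner minimum over all $\prod_pK_p$ combinations.

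(**B″**) Each group $p$ has $K_{\rm B}^p$ positive bases, at least one of which is decisive for that group at each $\xi\in\Xi$.

**Proposition 1.** *Suppose that $B$ is block diagonal and that problem (2) has an optimal solution $x$ at which (**F**), (**A′**), (**D**) and (**B″**) hold. Then problem (2) and the decomposed problem have the same optimal value if $K_p\ge K_{\rm A}K_{\rm B}^p$ for all $p$.*

Georghiou et al. (2025, Proposition 4) prove this under the additional assumption that $f$ is additively separable across $y_1,\dots,y_P$.

## 4 Conclusion

Under the conditions of Theorem 1, the optimal recourse is constant in slack coordinates: it is zero in every scenario. It appears as an affine rule only because the origin of these coordinates moves affinely with $\xi$. This explains why neither the support nor the ambiguity set enters the argument, and why the $K$-adaptable results reduce to counting coordinate systems.

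## Appendix: Proofs

**Proof of Theorem 1.** Fix $\xi\in\Xi$ and make the invertible change of variables

$$y=y^\star(\xi)+B_{\mathcal I}^{-1}s,\qquad\text{that is,}\qquad s=A_{\mathcal I}(\xi)x+B_{\mathcal I}y-g_{\mathcal I}(\xi).$$

By (**B**), block (1a) becomes $s\ge0$. Since $B_{\mathcal I}^{-1}\ge0$, increasing $s$ can neither lower $f$, by (**F**), nor repair a violation of (1b), by (**D**). As a function of $s$, the cost $q$ is thus non-decreasing on the orthant $s\ge0$ and equal to $+\infty$ outside it. It is therefore smallest at $s=0$, which is (5).

By (**A**), the rule $y^\star$ is affine, so by (5) the pair $(x,y^\star)$ achieves in (3) the optimal value of (2). No pair achieves less, because $q\ge\mathcal Q$ and $\mathcal R$ is monotonic. □

The first paragraph of this proof concerns a single scenario. Under (**F**) and (**D**), it establishes (5) at $\xi$ for any positive basis that is decisive at $\xi$. We use it in this form below.

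**Proof of Theorem 2.** Take the $K_{\rm A}K_{\rm B}$ affine rules obtained by inserting the data $(A^i,g^i)$ and the basis $\mathcal I_j$ into (4), and repeat one of them if $K$ is larger. At each $\xi$, some $(A^i,g^i)$ agrees with $(A,g)$ and some $\mathcal I_j$ is decisive. By (5), the corresponding rule costs $\mathcal Q(x;\xi)$ there. Hence these rules, together with $x$, achieve in (6) the optimal value of (2). No solution achieves less, because $q\ge\mathcal Q$ and $\mathcal R$ is monotonic. □

**Proof of Proposition 1.** For each group $p$, take the $K_{\rm A}K_{\rm B}^p$ affine rules for $y_p$ that (4) produces from the data $(A^i,g^i)$ and the bases of that group, with repetitions if $K_p$ is larger. Given $\xi$, choose $i$ such that $(A^i,g^i)$ agrees with $(A,g)$ at $\xi$, and choose a decisive basis in every group.

The union $\mathcal I$ of these bases is a positive basis, because $B_{\mathcal I}$ is block diagonal and each of its blocks has a non-negative inverse. It is decisive at $\xi$ because it implies every group of rows. Its zero-slack point at $\xi$ is the concatenation of the groups' zero-slack points, and it is therefore one of the available combinations. By (5), this combination costs $\mathcal Q(x;\xi)$. The optimal values now agree as in the proof of Theorem 2. □
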